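# Rare K-hyperplane Concepts Need Few Positive Examples Against a Log-concave Background

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many positive examples are needed to learn an intersection of $K$ halfspaces in $\mathbb R^d$ when the negative distribution (the background) is known and the positive distribution is arbitrary. The target has a small false alarm rate $\alpha=e^{-H}$. The learner may output any set with false alarm rate $O(\alpha^{1-\eta})$, for a fixed $\eta>0$, and must have expected miss rate at most $\epsilon$. For every log-concave background,
$$O\Big(\frac d\epsilon\Big(1+\frac KH\Big)\log\Big(2+\frac KH+\frac H{\sqrt d}\Big)\Big)$$
positives suffice. This is $O(d/\epsilon)$ when $K\le H\le\sqrt d$, whereas some backgrounds with the same mean and covariance require $\Omega(dK/\epsilon)$. For a Gaussian background, $K\ge2$, small $\epsilon$ and $d\gtrsim(K+H^2)\log^3(2K)$, the exact order is $(d/\epsilon)(1+K/H)\log\log(16+K/H)$. The proofs rest on a description of the number of positives for any class and any known background, and on an extension of Šidák's inequality, up to a constant in the exponent, to log-concave measures. The general learner is not efficient. We give a polynomial-time learner with $O(d/\epsilon)$ positives for a Gaussian background and $H\gtrsim K\log(dH/\epsilon)$.

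## 1. Introduction

In detection problems the background can be modeled at leisure, while examples of the object are scarce. Osadchy, Hazan & Keren (2015) built a classifier for this situation. It is an intersection of $K$ halfspaces, trained with a sum of hinge losses on the positives and with the mean and covariance of the negatives, which their training step treats as Gaussian. Their work raises a basic question. Once the background has been replaced by a model, how many positives do $K$ hyperplanes need?

The usual answer is given by the VC dimension, which is $\Theta(dK\log K)$ for $d\ge4$ (Blumer et al., 1989; Csikós et al., 2019). Bounds for Neyman–Pearson and imbalanced classification are stated in terms of VC-type complexity as well (Scott & Nowak, 2005; Aghbalou et al., 2023). Kalan & Kpotufe (2024) show that such bounds are tight, up to logarithms, for the worst background when the learner must stay in the class and keep the exact level. For a single Gaussian halfspace at the exact level, the number of positives has order $d/\epsilon$ (arXiv:2612.46691). Algorithms for $K$ halfspaces under the Gaussian measure use $d^{O(\log K)}$ examples at constant accuracy (Klivans et al., 2008; Diakonikolas et al., 2026), or need Gaussian data for both classes (Vempala, 2010). Their guarantees are additive, so they say little about the very small false alarm rates of a detector.

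We show that a small false alarm rate makes the problem easier. Let the target have rate $e^{-H}$. We allow the learner to give up a fraction $\eta$ of the exponent $H$ and to output a set of any shape. Against a log-concave background the factor $K$ in the number of positives then becomes $1+K/H$, up to a logarithm (Theorem 3). The bound tolerates outliers among the positives. For a Gaussian background in high dimension we find the exact order, in which the logarithm is replaced by $\log\log(16+K/H)$ (Theorem 4). Conditions on the mean and covariance alone cannot give these savings (Section 3.2).

The first ingredient applies to every class and every known background. The number of positives is governed by the probability that $k$ *background* points fit inside one rare concept (Theorems 1 and 2). This quantity plays the role that metric entropy plays for a fixed marginal (Benedek & Itai, 1991), although here the positive distribution is unrestricted. The learner follows the pattern of halving with unequal treatment of the two kinds of mistake (Littlestone, 1988; Helmbold et al., 2000).

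The second ingredient bounds the log-concave measure of an intersection from below by the exponential of minus an expected sum of hinge losses (Lemma 1). It yields a log-concave version of the Gaussian inequality of Khatri (1967) and Šidák (1967), for which we know of no earlier source. Its proof is related to the entropy method in discrepancy theory (Spencer, 1985). We apply it in a chain that adds one hinge at a time and recomputes the mean and covariance of the surviving background. The recomputation comes from the greedy step of Osadchy et al. (2015), the reweighting from boosting (Freund & Schapire, 1997), and the change of measure from PAC-Bayesian analysis (McAllester, 1999).

Our Gaussian lower bound uses the second moment method for the symmetric perceptron (Aubin et al., 2019). The double logarithm appears, for one halfspace, in the capacity of the negative perceptron (Montanari et al., 2024).

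## 2. Background

Let $\mu$ be the known distribution of the negative class and let $\mathcal C$ be a class of sets. Write $\mathcal C_\alpha=\{P\in\mathcal C:\mu(P)\le\alpha\}$. The positives are $n$ independent draws from an unknown distribution $\nu$, and
$$\mathrm{opt}(\nu)=\inf_{P\in\mathcal C_\alpha}\nu(P^c).$$

A *$\beta$-learner* is a possibly randomized map from the positives to a set $A$ that always satisfies $\mu(A)\le\beta$. Its *miss rate* is $\mathbb E\,\nu(A^c)$. Let $N(\alpha,\beta,\epsilon)$ be the least $n$ for which some $\beta$-learner has miss rate at most $\epsilon$ for every $\nu$ supported on a member of $\mathcal C_\alpha$. We make the usual measurability assumptions on $\mathcal C$.

A *$K$-hyperplane concept* is an intersection of at most $K$ closed affine halfspaces of $\mathbb R^d$. We take $0<\alpha\le1/e$ and put $H=\log(1/\alpha)\ge1$. Logarithms are natural and $u_+=\max\{u,0\}$. The constants $c,C$ are absolute, and $C_\eta$, $O_\eta$ depend only on $\eta$.

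We call $\mu$ *log-concave* if it has a log-concave density on $\mathbb R^d$. We use three facts about such measures.

**(F1)** For convex $A,B$ and $0<t<1$ we have $\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$. One-dimensional marginals have log-concave densities and tail functions (Prékopa, 1973). In particular, their quantiles at levels in $(0,1)$ are unique.

**(F2)** A log-concave density on the line with variance $1$ is bounded by $1$ (Lovász & Vempala, 2007, Lemma 5.5).

**(F3)** There is $C_0\ge1$ such that $\mu(\|x\|\ge C_0t\sqrt d)\le e^{-t\sqrt d}$ for all $t\ge1$, whenever $\mu$ has mean zero and identity covariance (Paouris, 2006).

## 3. Enclosure Rate

Call a $k$-tuple of points *enclosed* if some member of $\mathcal C_\alpha$ contains all of them. The *enclosure rate* is
$$\theta_k=\Pr_{x_1,\dots,x_k\sim\mu}\big[(x_1,\dots,x_k)\text{ is enclosed}\big]^{1/k},$$
where the points are independent. It does not depend on $\nu$.

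### 3.1. The Expected Risk of the Positive Class

In this subsection $\mathcal C$ and $\mu$ are arbitrary.

**Theorem 1**
Suppose that $\theta_k\le\theta$ and $0<\kappa:=e\theta/\beta<1/2$. For every $n$ there is a $\beta$-learner whose miss rate, for every $\nu$, is at most
$$\frac{1}{1-2\kappa}\Big(\mathrm{opt}(\nu)+\frac{k+1}{n}\Big).$$

*Proof.* For a list $U$ of at most $k$ points, let $p(U)$ be the probability that $U$, completed by $k-|U|$ independent background points, is enclosed. Then $p(\emptyset)\le\theta^k$, and $\int p(U\cup x)\,d\mu(x)=p(U)$ when $|U|<k$.

The learner reads the positives one at a time, in epochs $j=0,1,\dots$ Epoch $j$ has budget $B_j=2^j\lceil k/\kappa\rceil$ and parameter $z=\beta k/B_j$. It starts with an empty list $S$. Summing over sublists, define
$$\Psi(S)=\sum_{U\subseteq S,\ |U|\le k}z^{|U|}p(U),\qquad A=\Big\{x:\Psi(S\cup x)-\Psi(S)>\frac z\beta\Psi(S)\Big\}.$$
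A positive outside the current $A$ is a *miss* and is appended to $S$. The epoch ends after $B_j$ misses. The output is the set $A$ that was in force just before a uniformly random one of the $n$ rounds.

The increment $\Psi(S\cup x)-\Psi(S)$ is nonnegative and has $\mu$-mean at most $z\Psi(S)$. Markov's inequality gives $\mu(A)\le\beta$.

Each miss multiplies $\Psi$ by at most $1+k/B_j$, so $\Psi\le(e\theta)^k$ throughout the epoch. Fix $P\in\mathcal C_\alpha$, and suppose that $I$ misses of epoch $j$ lie in $P$. If $I\ge k$, then
$$(e\theta)^k\ge\Psi\ge\binom Ikz^k\ge(I\beta/B_j)^k,$$
so $I\le\kappa B_j$. This also holds if $I<k$, because $B_j\ge k/\kappa$.

Let $m$ be the total number of misses. The budgets of all epochs that were started sum to at most $2m+B_0$. Hence at most $2\kappa m+k+1$ misses lie in $P$, and
$$(1-2\kappa)\,\mathbb Em\le n\,\nu(P^c)+k+1.$$
Each positive is independent of the set in force before it arrives, so the miss rate of the output is $\mathbb Em/n$. □

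**Theorem 2**
Let $0<\eta\le1/2$, $k\ge4/\eta$ and $0<\beta^{1-\eta}\le\theta_k/4$. For every $\beta$-learner there is a $\nu$, supported on a member of $\mathcal C_\alpha$, for which the miss rate is at least
$$\frac\eta8\min\Big\{1,\frac{\eta k}{8n}\Big\}.$$

*Proof.* Draw $(x_1,\dots,x_k)$ from $\mu^k$ conditioned on being enclosed. With $\pi=\min\{1,\eta k/(8n)\}$, let
$$\nu=(1-\pi)\delta_{x_1}+\frac\pi k\sum_j\delta_{x_j}.$$
Generate the positives by drawing indices independently of the tuple. With probability at least $1/2$, at most $\eta k/4$ draws use the second component. In that case at most $1+\eta k/4\le\eta k/2$ distinct indices are seen. Fix such indices and the learner's coins.

Under the unconditioned law $\mu^k$, the unseen points are independent of $A$. The probability that at least $(1-\eta)k$ of them fall in $A$ is therefore at most $2^k\beta^{(1-\eta)k}$. Conditioning on enclosure multiplies this by at most $\theta_k^{-k}$, which leaves at most $2^{-k}\le1/2$. Outside this event at least $\eta k/2$ of the $x_j$ are rejected, so $\nu(A^c)\ge\pi\eta/2$. The miss rate, averaged over $\nu$, is at least $\pi\eta/8$. □

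Taking $\eta=1/2$ gives the form that we use below:
$$k\ge8,\quad\theta_k\ge4\sqrt\beta,\quad\epsilon<\tfrac1{16}\quad\Longrightarrow\quad N(\alpha,\beta,\epsilon)\ge\frac{k}{256\,\epsilon}.\tag{1}$$
Let $k(\theta)=\min\{k:\theta_k\le\theta\}$. For every class, every background and $\epsilon<1/16$, the two theorems give
$$\frac{k(4\sqrt\beta)-8}{256\,\epsilon}\le N(\alpha,\beta,\epsilon)\le\Big\lceil\frac{2k(\beta/11)+2}{\epsilon}\Big\rceil.$$

### 3.2. A Background with Prescribed Mean and Covariance

From now on $\mathcal C$ is the class of $K$-hyperplane concepts. Let $\mu$ be the law of $(t,t^2,\dots,t^d)$ for $t$ uniform on $[0,1]$, and suppose that $k=K\lfloor d/2\rfloor-1\ge8$.

Almost surely, $k$ background points cut $[0,1]$ into $K\lfloor d/2\rfloor$ open intervals. Divide these into $K$ equal groups. For each group, the product of $(t-l)(t-r)$ over its intervals $(l,r)$ has degree at most $d$ and is negative exactly on those intervals. Requiring all $K$ products to be nonnegative defines a $K$-hyperplane concept of measure zero that contains the points.

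Thus $\theta_k=1$, and eq. 1 gives $N=\Omega(dK/\epsilon)$ for all $\alpha$, $\beta\le1/16$ and $\epsilon<1/16$. An affine image of $\mu$ has any prescribed mean and nonsingular covariance.

## 4. Bound

We first relate the measure of an intersection to the hinge loss. We then bound the enclosure rate for log-concave backgrounds, and finally sharpen the bound for the Gaussian.

### 4.1. The hinge loss and the probability of an intersection

**Lemma 1**
Let $X\sim\mu$ be log-concave, let $f_1,\dots,f_K$ be convex functions, and let $h_i=\mathbb Ef_i(X)_+<\infty$. Then
$$\mu\big(f_i\le1+h_i\text{ for all }i\big)\ge\exp\Big(-\sum_ih_i\Big).$$

*Proof.* By (F1), the function $F(y)=\mu(f_i\le y_i\text{ for all }i)$ is log-concave on $\mathbb R^K$. Let $Y_i=f_i(X)_++\xi_i$, where the $\xi_i$ are exponential variables of mean $1$, independent of each other and of $X$. Given $X$, the vector $Y$ has density
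$$\exp\Big(\sum_if_i(X)_+-\sum_iy_i\Big)\,\mathbf 1[f_i(X)\le y_i\text{ for all }i]$$
on $\mathbb R_+^K$. Integrating first over $X$ shows that $F(Y)>0$ almost surely, and that
$$\mathbb E\,\frac{\exp(-\sum_if_i(X)_+)}{F(Y)}=\int_{y\ge0,\ F(y)>0}e^{-\sum_iy_i}\,dy\le1.$$
Jensen's inequality gives $\mathbb E\log F(Y)\ge-\sum_ih_i$. By concavity, $\log F(\mathbb EY)\ge\mathbb E\log F(Y)$. Finally, $\mathbb EY_i=1+h_i$. □

**Lemma 2**
Let $\mu$ be log-concave and let $Q_1,\dots,Q_K$ be closed halfspaces with $\mu(Q_i^c)\le q_i$, where $0<q_i\le1/7$. Then
$$\mu\Big(\bigcap_iQ_i\Big)\ge\exp\Big(-7\sum_iq_i\Big).$$

*Proof.* Let $w$ be the outer normal of $Q_i$ and let $\bar F(t)=\mu(w\cdot x>t)$. Choose $a<b$ with $\bar F(a)=2q_i$ and $\bar F(b)=q_i$. Then $Q_i\supseteq\{w\cdot x\le b\}$. Log-concavity gives $\bar F(t)\le q_i2^{-(t-b)/(b-a)}$ for $t\ge b$. For $f_i(x)=2(w\cdot x-a)/(b-a)$ we obtain
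$$h_i=\frac2{b-a}\int_a^\infty\bar F\le2\Big(2+\frac1{\log2}\Big)q_i\le7q_i\le1.$$
So $f_i(x)\le1+h_i$ implies $w\cdot x\le b$, and Lemma 1 applies. □

The union bound is empty once $\sum_iq_i\ge1$. Lemma 2 remains informative there, with no assumption on the angles between the hyperplanes.

### 4.2. Bound for a log-concave background

Fix $0<\eta\le1/2$ and set
$$q=\min\Big\{\frac17,\frac{\eta H}{28K}\Big\},\quad T=\Big\lceil\frac{7H}q\Big\rceil\le\frac{8H}q,\quad\zeta=\frac{\eta q}{32},\quad R=C_0\Big(1+\frac{\log(4T/(\eta\alpha))}{\sqrt d}\Big).$$

We define a random chain of log-concave measures, starting at $\mu_0=\mu$. At step $t$, let $m_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$, and write $\bar x=\Sigma_t^{-1/2}(x-m_t)$. A *proposal* draws a vector $v\ne0$ and a scale $s>0$ from a distribution that depends only on the earlier steps. Let $a$ satisfy $\mu_t(v\cdot\bar x>a)=q/4$, and put
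$$\ell_t(x)=\Big(1+\frac{v\cdot\bar x-a}{s}\Big)_+,\qquad\mu_{t+1}\propto e^{-\ell_t}\mu_t.$$
The hinge $\ell_t$ is convex, so $\mu_{t+1}$ is log-concave.

We say that the proposal has *cost* $D$ if the following holds at every step $t<T$. For every unit vector $w$, with $b$ defined by $\mu_t(w\cdot\bar x>b)=q$, there is an event $\mathcal E$ for $(v,s)$ of probability at least $e^{-D}$ such that:

1. On $\mathcal E$, $\ \mu_t(b<w\cdot\bar x\le b+3s)\le q/2$.
2. On $\mathcal E$, $\ \mu_t(|(v-w)\cdot\bar x|>s)\le q/4$.
3. $\mathbb E\big[((v-w)\cdot y/s-1)_+\mid\mathcal E\big]\le\zeta$ whenever $\|y\|\le R\sqrt d$.

**Lemma 3**
If there is a proposal of cost $D$, then $\theta_k\le\alpha^{1-\eta}$ for all $k\ge32D/(\eta q)$.

*Proof.* We construct a function of $k$ points that has a small integral and is large on every enclosed tuple.

Let $L_t=\sum_{u<t}\ell_u$ and $Z_t=\int e^{-L_t}d\mu$. Since $\ell_t\ge1$ on a set of $\mu_t$-measure $q/4$,
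$$Z_{t+1}/Z_t\le1-(1-1/e)q/4\le e^{-q/7}.$$
Stop the chain at the first time $t_*$ with $Z_{t_*}\le\alpha^{1-\eta/4}$. Then $t_*\le T$. Let $O_t=\{x:\|\bar x\|>R\sqrt d\}$, in the coordinates of step $t$. By (F3), $\mu_t(O_t)\le\eta\alpha/(4T)$. Define
$$g=e^{-L_{t_*}}+\sum_{t<t_*}e^{-L_t}\mathbf 1_{O_t},\qquad M(x_1,\dots,x_k)=\mathbb E\prod_jg(x_j),$$
where the expectation is over the chain. Every realization satisfies $\int g\,d\mu\le(1+\eta/4)\alpha^{1-\eta/4}\le\alpha^{1-\eta/2}$. Therefore
$$\int M\,d\mu^k\le\alpha^{(1-\eta/2)k}.\tag{2}$$
Considering the first $t<t_*$ with $x\in O_t$, if there is one, also gives
$$-\log g(x)\le\sum_{t<t_*}\ell_t(x)\,\mathbf 1[x\notin O_t].\tag{3}$$

Now let $x_1,\dots,x_k$ lie in some $P\in\mathcal C_\alpha$. At every step $t<t_*$,
$$\mu_t(P)\le\alpha/Z_t<\alpha^{\eta/4}\le e^{-7Kq}.$$
By Lemma 2, one of the halfspaces defining $P$ excludes more than $q$ of $\mu_t$. Let $w$ be the unit outer normal of the first such halfspace in the coordinates $\bar x$. Then $P\subseteq\{w\cdot\bar x\le b\}$. Define the *steered* chain by conditioning each proposal on the event $\mathcal E$ for this $w$. Its law has density at most $e^{DT}$ with respect to the law of the original chain.

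In the steered chain, conditions 1 and 2 give $\mu_t(v\cdot\bar x>b+2s)\ge q/4$, so $a\ge b+2s$. Hence
$$\ell_t(x)\le\big((v-w)\cdot\bar x/s-1\big)_+\quad\text{for }x\in P.$$
The set $O_t$ and the event $t<t_*$ are determined before the draw at step $t$. Thus condition 3 and eq. 3 bound the steered expectation of $-\log g(x_j)$ by $T\zeta\le\eta H/4$. Changing measure and applying Jensen's inequality,
$$M(x_1,\dots,x_k)\ge\exp(-DT-\eta Hk/4)\ge\alpha^{\eta k/2},$$
since $DT\le8DH/q\le\eta Hk/4$. Markov's inequality and eq. 2 give $\theta_k^k\le\alpha^{(1-\eta)k}$. □

**Theorem 3**
Let $\mu$ be log-concave, $0<\eta\le1/2$ and $\beta\ge11\alpha^{1-\eta}$. For all $d,K,n$ there is a $\beta$-learner whose miss rate, for every $\nu$, is at most
$$\Big(1+\frac{11\alpha^{1-\eta}}\beta\Big)\mathrm{opt}(\nu)+C_\eta\frac dn\Big(1+\frac KH\Big)\log\Big(2+\frac KH+\frac H{\sqrt d}\Big).$$

*Proof.* Propose $s=q/6$ and $v$ uniform in the centered ball of radius $2$. Let $\mathcal E=\{\|v-w\|\le\delta\}$ with $\delta=s\zeta/R$.

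Condition 1 follows from (F2). Condition 2 follows from Chebyshev's inequality, because $\delta^2/s^2\le\zeta^2\le q/4$. For condition 3, note that $\mathbb E[((v-w)\cdot y)^2\mid\mathcal E]\le\delta^2\|y\|^2/d\le s^2\zeta^2$. The cost is
$$D=d\log\frac2\delta=d\log\frac{384R}{\eta q^2}=O_\eta\Big(d\log\Big(2+\frac KH+\frac H{\sqrt d}\Big)\Big).$$
Also $1/q=O_\eta(1+K/H)$. Apply Lemma 3 and then Theorem 1 with $\theta=\alpha^{1-\eta}$. Here $\kappa\le1/4$, so $1/(1-2\kappa)\le1+4\kappa\le1+11\theta/\beta\le2$. □

### 4.3. Tight bound for a Gaussian background

The problem is invariant under affine maps, so we take $\mu=N(0,I_d)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write
$$\Lambda=\Big(1+\frac KH\Big)\log\log\Big(16+\frac KH\Big).$$

**Lemma 4**
If $d\ge C_\eta(K+H^2)\log(2K)$, then $\theta_k\le\alpha^{1-\eta}$ for some $k=O_\eta(d\Lambda)$.

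*Proof.* We have $T=O_\eta(K+H)$, so the assumption gives $T\le d/2$, $T\log d=O_\eta(d)$ and $R=O_\eta(1)$. Put $\lambda=\log(1/q)>1$.

At step $t$, let $V$ be the span of the normals of the earlier hinges. Then $\dim V\le T$, and $\mu_t$ is the product of a measure on $V$ and the standard Gaussian on $V^\perp$. The map $x\mapsto\bar x$ preserves this decomposition and leaves the $V^\perp$ component unchanged. Subscripts $\parallel$ and $\perp$ denote the two components.

The proposal draws $\sigma$ uniformly from the powers of $2$ in $[q,1]$, of which there are at most $3\lambda$. It then draws $v_\parallel$ and $v_\perp$ independently and uniformly from the centered balls of radii $2$ and $2\sigma$ in $V$ and $V^\perp$. It sets $s=\sigma/(17\sqrt\lambda)$.

Given $w$, let $\mathcal E$ be the event that $\sigma$ is the least allowed value with $\sigma\ge\|w_\perp\|$, and that
$$\|v_\parallel-w_\parallel\|\le\delta_\parallel:=\frac{s\zeta}{2R\sqrt d},\qquad\|v_\perp-w_\perp\|\le\delta_\perp:=\frac{s}{4R\sqrt{\log(1/\zeta)}}.$$

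*Condition 1.* If $\sigma<2q$, then $3s\le q/2$ and (F2) suffices. Otherwise $\|w_\perp\|>\sigma/2$. Write $w\cdot\bar x=Y+\|w_\perp\|G$, with $G$ standard normal and independent of $Y$. The function $J=\phi\circ\Phi^{-1}$ is concave, increases on $[0,1/2]$, and satisfies $J(q)\le q\sqrt{2\lambda}$. By Jensen's inequality, the density of $w\cdot\bar x$ at a point $y\ge b$ is
$$\frac1{\|w_\perp\|}\,\mathbb E\,J\Big(\Phi\Big(\frac{Y-y}{\|w_\perp\|}\Big)\Big)\le\frac{J(\mu_t(w\cdot\bar x>y))}{\|w_\perp\|}\le\frac{2q\sqrt{2\lambda}}\sigma.$$
Multiplying by $3s$ gives at most $q/2$.

*Condition 2.* Each of the two components of $(v-w)\cdot\bar x$ exceeds $s/2$ in absolute value with probability at most $\zeta^2$. This follows from Chebyshev's inequality on $V$ and from the Gaussian tail bound on $V^\perp$. Moreover $2\zeta^2\le q/4$.

*Condition 3.* Let $\|y\|\le R\sqrt d$. The $V$ component of $(v-w)\cdot y$ is at most $s/2$. A uniform point of the unit ball of $\mathbb R^m$ has first coordinate above $u\ge0$ with probability at most $e^{-mu^2/2}$. Since $\dim V^\perp\ge d/2$,
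$$\Pr\big[(v-w)_\perp\cdot y>us\mid\mathcal E\big]\le\zeta^{4u^2}.$$
The expectation in condition 3 is thus at most $\int_{1/2}^\infty\zeta^{4u^2}du\le\zeta$.

The cost is at most
$$\log(3\lambda)+d\log\frac{2\sigma}{\delta_\perp}+T\log\frac2{\delta_\parallel}=O_\eta\big(d\log(2\lambda)+T\log d\big)=O_\eta(d\log(2\lambda)).$$
Lemma 3 completes the proof. □

**Lemma 5**
If $K\ge2$ and $d\ge CH^2\log^3(2K)$, then $\theta_k\ge1/2$ for some $k\ge\max\{d,\,cd\Lambda\}$.

*Proof.* Any $d$ points lie on a hyperplane, which is an intersection of two halfspaces and has measure zero. Thus $\theta_d=1$, and we may assume that $K/H$ exceeds a large constant.

There is $c_0\in(0,1)$ such that $1-\Phi(\tau+1/\tau)\ge c_0(1-\Phi(\tau))$ for all $\tau\ge1$. In this proof, let
$$q=\frac{4H}{c_0K},\qquad\lambda=\log\frac1q\ge16,\qquad k=\Big\lfloor\frac{d\log\lambda}{32q}\Big\rfloor,$$
and define $\tau$ by $\Pr[|G|>\tau]=q$ for a standard normal $G$. Then $1\le\tau^2\le2\lambda\le2\log K$, and $k$ has the required size. We find $K$ nearly orthogonal halfspaces, each with offset $\tau$, that contain the $k$ points.

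Let $\psi(r)$ be the covariance of the indicators of $|G|>\tau$ and $|G'|>\tau$, for standard normals with correlation $r$. We claim that
$$\psi(r)\le\frac{4q}{\log\lambda}\log\frac1{1-r^2}.\tag{4}$$
Put $r_0=1-\lambda^{-1/2}\ge3/4$. If $|r|\ge r_0$, then $\log\frac1{1-r^2}\ge\frac14\log\lambda$, and eq. 4 follows from $\psi\le q$.

For $|r|\le r_0$ we use the Hermite expansion, by which $\psi$ is a power series in $r^2$ with nonnegative coefficients and no constant term. Hypercontractivity (Nelson, 1973) bounds the probability that two $r_0$-correlated normals both fall in a set of measure $q$ by $q^{2/(1+r_0)}$. Hence
$$\psi(r)\le(r/r_0)^2\psi(r_0)\le2r^2q\,e^{-\sqrt\lambda/2}\le4qr^2/\log\lambda,$$
which proves eq. 4.

Draw $x_1,\dots,x_k\sim\mu$. Let $W$ be the set of unit vectors $w$ with $|w\cdot x_j|\le\tau$ for all $j$, and let $Z$ be its normalized spherical measure. Then $\mathbb EZ=(1-q)^k$. By eq. 4, two unit vectors with inner product $r$ both lie in $W$ with probability
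$$\big((1-q)^2+\psi(r)\big)^k\le(\mathbb EZ)^2e^{2k\psi(r)}\le(\mathbb EZ)^2(1-r^2)^{-d/4}.$$
The inner product of two uniform unit vectors has density at most $\sqrt{d/2\pi}\,(1-r^2)^{(d-3)/2}$. Let $Y_u$ be the measure of the pairs in $W\times W$ with $|r|\ge u$. For $d\ge12$,
$$\mathbb EY_u\le(\mathbb EZ)^2\sqrt{\frac d{2\pi}}\int_{|r|\ge u}e^{-dr^2/8}\,dr\le2e^{-du^2/8}(\mathbb EZ)^2.$$

With $u=0$ this gives $\mathbb EZ^2\le2(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/8$. Now take $u=\sqrt{8\log(128K^2)/d}$. By Markov's inequality, $Y_u\ge(\mathbb EZ)^2/(4K^2)$ with probability at most $1/16$.

So with probability at least $1/16$ we have $Y_u<Z^2/K^2$. On that event, a union bound over the pairs among $K$ uniform points of $W$ shows that there are $w_1,\dots,w_K\in W$ with $|w_i\cdot w_j|<u$ for $i\ne j$. The concept $P=\{x:w_i\cdot x\le\tau\text{ for all }i\}$ contains all $k$ points.

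It remains to bound $\mu(P)$. Raising the correlations of a Gaussian vector with unit variances can only raise the probability that all its coordinates are at most $\tau$ (Slepian, 1962). Thus, for independent standard normals $G_0,\dots,G_K$,
$$\mu(P)\le\Pr\big[\sqrt u\,G_0+\sqrt{1-u}\,G_i\le\tau\text{ for all }i\ge1\big]\le\frac\alpha2+\Phi\Big(\frac{\tau+\sqrt{2uH}}{\sqrt{1-u}}\Big)^K.$$
The term $\alpha/2$ bounds $\Pr[G_0<-\sqrt{2H}]$. The assumption on $d$ gives $uH\tau^2\le1/32$, so the argument of $\Phi$ is at most $\tau+1/\tau$. The last term is then at most $(1-c_0q/2)^K\le e^{-2H}\le\alpha/2$. Hence $P\in\mathcal C_\alpha$ and $\theta_k^k\ge1/16$, which gives $\theta_k\ge1/2$. □

**Theorem 4**
Let $\mu$ be a nondegenerate Gaussian on $\mathbb R^d$, $K\ge2$ and $0<\eta\le1/2$. Suppose that
$$d\ge C_\eta(K+H^2)\log^3(2K),\qquad11\alpha^{1-\eta}\le\beta\le\tfrac1{64},\qquad0<\epsilon<\tfrac1{16}.$$
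Then
$$N(\alpha,\beta,\epsilon)=\Theta_\eta\Big(\frac d\epsilon\Big(1+\frac KH\Big)\log\log\Big(16+\frac KH\Big)\Big).$$

*Proof.* The upper bound follows from Lemma 4 and Theorem 1. The lower bound follows from Lemma 5 and eq. 1. □

The order is the same throughout the range of $\beta$. In this regime, a false alarm rate of $11\alpha^{1-\eta}$ costs only a constant factor more positives than a rate of $1/64$.

## 5. Algorithm

The learner of Theorem 1 evaluates enclosure probabilities, which we do not know how to do efficiently. For a Gaussian background, a sufficiently rare concept and no outliers, one hyperplane and one ellipsoid do the work of $K$ hyperplanes. The hyperplane is the hard-margin form of the single hinge-minimax hyperplane of Osadchy et al. (2015). The algorithm does not use $K$.

---

**Algorithm 1** Hyperplane and ellipsoid classifier

**Input:** positives $x_1,\dots,x_n$; the mean and covariance of the background; $H$.
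**Output:** a set $A$.

1. Whiten the data, so that the background is $N(0,I_d)$.
2. Let $B$ be the centered ball of radius $r=\sqrt{2d+3H}$, and let $S=\{j:x_j\in B\}$. If $S$ is empty, return $B^c$.
3. Find the point $z$ of $\mathrm{conv}\{x_j:j\in S\}$ closest to the origin. Let $Q=\{x:z\cdot x\ge\|z\|^2\}$.
4. Let $E=\{\sum_{j\in S}c_jx_j:\sum c_j=1,\ \sum c_j^2\le1\}$.
5. Return $A=B^c\cup(Q\cap E)$.

---

Step 3 is a convex quadratic program, and membership in $E$ is a least squares problem. Both take polynomial time.

**Theorem 5**
Let $\mu$ be a nondegenerate Gaussian, and let $\nu$ be supported on some $P\in\mathcal C_\alpha$. Algorithm 1 has miss rate at most $3(d+1)/(n+1)$, and almost surely
$$\mu(A)\le3\alpha\big(4\sqrt n\,(2d+3H)\big)^{K+1}.$$

*Proof.* For the miss rate, take $n+1$ positives and count those that are rejected by the classifier trained on the others. Only points of $B$ can be rejected.

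By Carathéodory's theorem, the closest point $z$ for the full sample is a convex combination of at most $d+1$ sample points. Removing any other point $x_j$ leaves $z$ unchanged, and then $x_j\in Q$.

Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $(x_j,1)$, $j\in S$. If $\Pi_{jj}\le1/2$, then
$$(x_j,1)=\sum_{i\ne j}c_i(x_i,1),\qquad c_i=\frac{\Pi_{ij}}{1-\Pi_{jj}},\qquad\sum_{i\ne j}c_i^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le1.$$
So $x_j$ lies in the ellipsoid of the other points. Since $\mathrm{tr}\,\Pi\le d+1$, at most $2(d+1)$ indices have $\Pi_{jj}>1/2$. At most $3(d+1)$ points are rejected in all, and exchangeability gives the miss rate.

For the false alarm rate, let $V$ be spanned by $z$ and the normals of $P$, and let $m=\dim V\le K+1$. Let $\Gamma$ be the projection of $\mathrm{conv}\{x_j:j\in S\}$ onto $V$. Every point that projects into $\Gamma$ lies in $P$. The set $z+r^{-2}(\Gamma-z)$ is contained in $\Gamma$, and by convexity its points have squared norm at most $\|z\|^2+1$. Hence
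$$\alpha\ge(2\pi)^{-m/2}e^{-(\|z\|^2+1)/2}\,r^{-2m}\,\mathrm{vol}(\Gamma).$$

The projection of $Q\cap E$ lies in $z+\sqrt n\,(\Gamma-\Gamma)$, and its points have norm at least $\|z\|$. The inequality $\mathrm{vol}(\Gamma-\Gamma)\le4^m\mathrm{vol}(\Gamma)$ of Rogers & Shephard (1957) gives
$$\mu(Q\cap E)\le(2\pi)^{-m/2}e^{-\|z\|^2/2}(4\sqrt n)^m\,\mathrm{vol}(\Gamma)\le\sqrt e\,\alpha\,(4\sqrt n\,r^2)^m.$$
Finally, $\mu(B^c)\le\alpha$, because $\mu(\|x\|^2\ge d+2\sqrt{dH}+2H)\le e^{-H}$ (Laurent & Massart, 2000). □

Take $n=\lceil3(d+1)/\epsilon\rceil$. If $\eta H\ge CK\log(2dH/\epsilon)$, the false alarm rate is at most $\alpha^{1-\eta}$. For $K\ge2$, $d\ge8$ and $\epsilon,\alpha^{1-\eta}<1/16$, this number of positives is within a constant factor of $N(\alpha,\alpha^{1-\eta},\epsilon)$, by eq. 1 and $\theta_d=1$.

## 6. Conclusions and Future Work

When the background is known, the number of positives is governed by how easily background points can be enclosed in a rare concept. Against a log-concave background, and with a small loss in the false alarm exponent, $K$ hyperplanes at rate $e^{-H}$ can be learned from $(d/\epsilon)(1+K/H)$ positives, up to a logarithm. For a high-dimensional Gaussian background we found the exact order.

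We do not know whether the double logarithm of Theorem 4 is correct for every log-concave background, or whether the term $H/\sqrt d$ in Theorem 3 is needed. Our learners do not return intersections of $K$ halfspaces, and the cost of requiring one is open. So is a polynomial-time learner with these sample sizes for less rare concepts than those of Section 5.
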